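\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption}{Assumption A}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{\bf Asymptotically lossless conversion between Poisson and Gaussian PCA with weak factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Poisson log-normal model is regarded as the count analogue of Gaussian principal component analysis. We show that, for weak factors, either model can simulate the other, even when most counts are zero. We consider $n$ observations of $p$ counts, arranged as vectors or matrices, with unknown means of a common order $m$, where $1/p\lesssim m\le 1$. The latent covariance matrix may have any rank but must satisfy a smallness condition. If the total count $nmp$ exceeds $p^2$ by a factor $(\log n)^{12}$, a parameter-free randomized map turns the counts into $(1-o(1))n$ observations from the Gaussian model with vanishing error in total variation, and a second map goes in the opposite direction. This covers delocalized factors at any fixed multiple of the spectral detection threshold. The threshold $p^2$ is necessary up to a logarithm, already for rank-one Kronecker models. When the means are bounded away from zero and the class contains these models, the counts can be so converted into normal data if and only if $n/p\to\infty$.
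\end{abstract}

\noindent{\it Keywords:} Poisson log-normal distribution, Le Cam deficiency, spiked covariance model, Kronecker model, martingale embedding

\section{Introduction}

Abundance surveys, text corpora and sequencing experiments produce large tables of small counts, and their analysis usually begins with principal component analysis (PCA). However, most of the optimality theory for high-dimensional PCA concerns Gaussian data. The usual counterpart for counts is the Poisson log-normal model of Aitchison and Ho (1989), where a latent normal vector enters through the logarithms of the means; see also Chiquet et al.\ (2018). For matrix-valued observations, Virta and Artemiou (2021) place the two models side by side,
\begin{align}\label{eq:two}
X=\mu+U_1ZU_2'+\varepsilon \qquad\mbox{and}\qquad X\mid Z\sim \mathrm{Po}\{\exp(\mu+U_1ZU_2')\},
\end{align}
and present the second as the exact discrete analogue of the first. They also meet an obstacle to using the analogy. They could not carry over a consistency proof for their dimension estimator, because normalized sums of counts never converge to a normal law in total variation.

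This leads to a question about the models rather than about any one estimator. Can a sample of small counts be \emph{turned into} a sample from the Gaussian model, in total variation, without knowing the loadings and with a negligible loss of information? If this can be done in both directions, then every guarantee and every lower bound for one model, under a bounded loss, holds for the other.

Several lines of work come close. The asymptotic equivalence of Poisson and Gaussian nonparametric models (Grama and Nussbaum, 1998; Brown et al., 2004; Ray and Schmidt-Hieber, 2018) uses smoothness to pool neighbouring counts into large ones, but in PCA it is not known which entries could be pooled. Universality is known for spectra (Liu et al., 2018; Landa et al., 2022) and for the leading term of the mutual information (Lesieur et al., 2015; Krzakala et al., 2016). These results concern particular functionals of the model. The entrywise maps from discrete to normal data used in average-case complexity (Ma and Wu, 2015; Brennan et al., 2018) do give total variation bounds, but lose logarithmic factors in the signal. Finally, the total variation limit theorem for Gram matrices of Bubeck and Ganguly (2018) needs continuous entries and, up to logarithms, $n\gg p^3$ observations of $p$ variables.

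In this work we answer the question, up to logarithms, for weak factors and unknown mean counts of a common order $m$ with $1/p\lesssim m\le1$. The meaning of ``weak'' is given in Assumption A. It forces the latent variance of each entry to vanish, but it includes the regime in which PCA has its phase transition. If $nm\gtrsim p(\log n)^{12}$, each model simulates the other at the cost of an arbitrarily small fraction of the observations (Theorem \ref{theo:main}). For the conversion of counts into normal data, $nm\log(e/m)\gg p$ is necessary on any class containing certain rank-one models (Theorem \ref{theo:lower}). When $m$ is bounded away from zero, the exact condition for this direction is $n\gg p$. Thus the total count $nmp$ has to exceed the number of covariances $p^2$, while the individual counts may stay small. We are not aware of an earlier result of this kind for high-dimensional PCA with bounded mean counts.

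The proof regresses each variable on the preceding ones, represents each count as the endpoint of a continuous martingale, and reweights the martingales so that their information becomes deterministic. Some of these ingredients are borrowed. A Gram--Schmidt construction is used by Bresler and Harbuzova (2025) to relate two Gaussian spiked models. The embedding is that of Bass (1983), and martingale embeddings have been used for asymptotic equivalence by Grama and Neumann (2006) and for central limit theorems by Eldan et al.\ (2020). Completing a martingale of bounded bracket to a normal vector is a device of Maurey, see Eldan and Lehec (2014).

Section \ref{sec:notation} collects notation and tools. Section \ref{sec:main} states the main theorem and constructs the two maps, and Section \ref{sec:examples} gives examples. The converse is in Section \ref{sec:lower}, and Section \ref{sec:discussion} lists what remains open. The proofs are in the appendix.

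\section{Notation and some preliminaries}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_k$ for $L^k$-norms. The bracket of a continuous martingale $Z$ is $\langle Z\rangle$, and $L:=\log n$. Limits are taken as $n\to\infty$, and $p$ and $m$ may depend on $n$. Constants hidden in $\lesssim$ and $O(\cdot)$ do not depend on $n,p,m$ or the parameter.

For experiments $\mathcal E=(P_\vartheta)$ and $\mathcal F=(Q_\vartheta)$ with a common parameter set, the deficiency of Le Cam (1964) is
\[
\delta(\mathcal E,\mathcal F):=\inf_{\mathsf K}\sup_\vartheta \TV(\mathsf KP_\vartheta,Q_\vartheta),
\]
where the infimum is over Markov kernels not depending on $\vartheta$. As in Le Cam (1974), we compare experiments with slightly different sample sizes.

We use four published bounds. In the first two, $A_1,\dots,A_n$ are i.i.d.\ positive semi-definite $d\times d$ matrices with $a_-I\preceq \E A_1\preceq a_+I$.
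\begin{itemize}
\item[(T1)] If $\|A_1\|\le R$ and $0<\epsilon<1$, then $\lambda_{\min}(\sum A_i)>(1-\epsilon)na_-$ and $\lambda_{\max}(\sum A_i)<(1+\epsilon)na_+$ with probability at least $1-2d\exp\{-\epsilon^2na_-/(3R)\}$ (Tropp, 2012).
\item[(T2)] If $\|u'A_1u\|_2\le \kappa\,\E(u'A_1u)$ for all $u$, then with probability at least $1-\eta$ we have $\lambda_{\min}(\sum A_i)\ge na_-[1-C\kappa\{(d+\log(2/\eta))/n\}^{1/2}]$, for an absolute constant $C$ (Oliveira, 2016).
\item[(T3)] If $f_i\in\mathbb R^d$ are i.i.d.\ normal with $\|\E f_1f_1'\|\lesssim1$, then the $L^k$-norm of $\|\sum f_if_i'-n\E f_1f_1'\|$ is $O\{\sqrt{n(d+k)}+d+k\}$ (Vershynin, 2018, Chapter 4).
\item[(T4)] A continuous martingale started at zero satisfies $\|\langle Z\rangle_1^{1/2}\|_k\le(k-1)\|Z(1)\|_k$ for $k\ge2$ (Burkholder, 1988).
\end{itemize}

\section{Converting between counts and normal data}\label{sec:main}

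\subsection{The two models}

We vectorize the $p_1\times p_2$ observations and put $p:=p_1p_2$, so that vector data correspond to $p_2=1$. Let $\xi\sim\cN_p(0,\Sigma)$, where $\Sigma=(\sigma_{jk})$ may be singular. In the \emph{Poisson model}, the coordinates of $x$ are independent given $\xi$, with
\begin{align}\label{eq:poisson}
x_j\mid\xi\sim\mathrm{Po}(m_jW_j),\qquad W_j:=\exp(\xi_j-\sigma_{jj}/2).
\end{align}
Thus $\E x_j=m_j$. In the \emph{Gaussian model}, $y_j=2\sqrt{m_j}+\sqrt{m_j}\,\xi_j+\varepsilon_j$ with independent standard normal errors. Writing $M:=\mathrm{diag}(m_j)$, we have
\[
\mathrm{Cov}(y)=I+\Omega,\qquad \Omega=(\omega_{jk}):=M^{1/2}\Sigma M^{1/2}.
\]
The count model in \eqref{eq:two} is the case where $\Sigma$ is a Kronecker product of two low-rank matrices. If all means equal $m$, then $y/\sqrt m$ follows the normal model in \eqref{eq:two} with the same loadings and the noise variance $1/m$.

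The unknown parameter $(M,\Sigma)$ ranges over a set $\Theta_n$. We denote by $\cP_k$ and $\cG_k$ the experiments on $\Theta_n$ consisting of $k$ independent observations from the two models. We write $\cP\succeq\cG$ if
\[
\delta(\cP_n,\cG_{\lfloor(1-\epsilon)n\rfloor})\to0\qquad\mbox{for every }\epsilon\in(0,1),
\]
and define $\cG\succeq\cP$ in the same way. By a diagonal argument, $\epsilon$ may then be taken to tend to zero slowly.

\begin{assumption}
There are a constant $K$ and numbers $m=m_n\in[1/(Kp),1]$ such that $m\le m_j\le Km$ for all $j$, throughout $\Theta_n$. Moreover, uniformly over $\Theta_n$,
\[
\Delta_n:=nm^3\sum_{j}\Big(\sum_k\sigma_{jk}^2\Big)^2+nm^2\sum_{j,k}\sigma_{jk}^4\longrightarrow0 .
\]
\end{assumption}

The quantity $\Delta_n$ is of the fourth order in $\Sigma$. The information against $\Sigma=0$, which is of the order $n\|\Omega\|_F^2$, is therefore free to diverge. At the phase transition of PCA it is of the order $p$.

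\begin{theorem}\label{theo:main}
Let Assumption A hold.
\begin{itemize}
\item[i)] If $nm\gtrsim p(\log n)^{12}$, then $\cP\succeq\cG$ and $\cG\succeq\cP$.
\item[ii)] If $m$ is bounded away from zero and $n/p\to\infty$, then $\cP\succeq\cG$.
\end{itemize}
\end{theorem}

The theorem has the usual meaning for risks. Take any loss with values in $[0,1]$ and any procedure based on $\lfloor(1-\epsilon)n\rfloor$ Gaussian observations. Applied to the converted counts, the procedure has the same risk up to $o(1)$, uniformly over $\Theta_n$. Under i), the Bayes and minimax risks of $\cP_n$ consequently lie between those of the Gaussian model with $(1+\epsilon)n$ and $(1-\epsilon)n$ observations, up to $o(1)$. No constant factor is lost.

In the rest of this section we assume the hypotheses of i) or ii) and construct the maps.

\subsection{Regression on the preceding variables}

A small part of the sample is used to estimate the means. The estimates $m_j^\circ$ are afterwards treated as fixed, and we put $\alpha_j:=2\sqrt{m_j}-2\sqrt{m_j^\circ}$. With $J:=\{1,\dots,j-1\}$, let
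\[
b_j:=(I+\Omega_{JJ})^{-1}\Omega_{Jj}
\]
be the coefficients of the Gaussian regression of $y_j$ on $y_J$. In a product such as $b_j'\alpha$, only the coordinates in $J$ are used. All limits below are uniform over the parameters and reference means that satisfy
\begin{align}\label{eq:ref}
\sum_j\alpha_j^4\le C_0\,p/n^2,\qquad n\sum_j(b_j'\alpha)^2\le C_0\|\Omega\|_F^2,
\end{align}
for a fixed constant $C_0$.

We treat the two models together. In the Poisson model, let $\nu_j:=\mathrm{Po}(m_j^\circ)$ and
\[
\varphi_1(x):=\frac{x-m_j^\circ}{\sqrt{m_j^\circ}},\qquad \varphi_2(x):=\frac{x(x-1)-2m_j^\circ x+(m_j^\circ)^2}{\sqrt2\,m_j^\circ}.
\]
In the Gaussian model, let $\nu_j:=\cN(2\sqrt{m_j^\circ},1)$, $\varphi_1(y):=y-2\sqrt{m_j^\circ}$ and $\varphi_2:=(\varphi_1^2-1)/\sqrt2$. In both cases $1,\varphi_1,\varphi_2$ are orthonormal in $L^2(\nu_j)$. Let $z_j$ be the value of $\varphi_1$ at the $j$th coordinate of an observation, and put $q_j:=(1,z_1,\dots,z_{j-1})'$ and
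\[
F_j:=\begin{pmatrix}q_j&0\\0&1\end{pmatrix}\in\mathbb R^{(j+1)\times2},\qquad h_j:=(\alpha_j,\ b_j',\ \omega_{jj}/\sqrt2)'\in\mathbb R^{j+1}.
\]
The matrix $F_j$ is observed. The vector $h_j$ is unknown, and it is the same in the two models. Let $\ell_j$ be the conditional density, with respect to $\nu_j$, of the $j$th coordinate given the preceding ones. It is close to $1+Z_j$, where
\[
Z_j:=h_j'F_j\varphi=(\alpha_j+b_j'z)\varphi_1+\omega_{jj}\varphi_2/\sqrt2,\qquad\varphi:=(\varphi_1,\varphi_2)'.
\]

\begin{lemma}\label{lem:expansion}
In both models,
\[
n\sum_j\E\big\{\|\sqrt{\ell_j}-1-Z_j/2\|_{L^2(\nu_j)}^2+\|Z_j\|_{L^4(\nu_j)}^4\big\}\to0,
\]
where the expectation is over the preceding coordinates.
\end{lemma}

\subsection{Embedding in continuous martingales}

A variable with the law $\nu_j$ can be written, by the quantile transform, as a function of the endpoint $B(1)$ of a Brownian motion. To every entry of the data we attach a path, drawn from the conditional law of $B$ given that entry. This uses no unknown parameters and leaves the information in the experiment unchanged. Let $P$ be the law of the $np$ paths. Let $P_0$ be their law at the parameter $(\mathrm{diag}(m_j^\circ),0)$, under which they are independent Brownian motions.

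For one entry in column $j$, define the observed two-dimensional process
\[
\Psi(t):=\E_0\{\varphi\mid B(s),\,s\le t\},\qquad 0\le t\le1.
\]
Under $P_0$ it is a continuous martingale with $\Psi(0)=0$ and $\E_0\langle\Psi\rangle_1=I_2$. Put $Z(t):=h_j'F_j\Psi(t)$. We call the path \emph{stopped} if $|Z|$ reaches $1/2$, and let $\varrho$ be the first time this happens, with $\varrho=1$ otherwise. Let $Q$ be the law under which the observations are independent and each path, given the preceding paths of its observation, has the density
\begin{align}\label{eq:Q}
\exp\{Z(\varrho)-\langle Z\rangle_\varrho/2\}
\end{align}
with respect to the Wiener measure. By Girsanov's theorem, $\Psi$ has under $Q$ the drift $d\langle\Psi\rangle F_j'h_j$ up to time $\varrho$. This drift is exactly linear in $h_j$.

\begin{lemma}\label{lem:embedding}
In both models $\TV(P,Q)\to0$, and the probability that some path is stopped tends to zero.
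\end{lemma}

Each count has now become a linear Gaussian measurement of $h_j$, but with a random precision that depends on the noise. To even out the precisions, we run the $n$ paths of a column in parallel. First, each path is run on its own clock
\[
A(t):=t+m\langle\Psi_1\rangle_t+m^2\langle\Psi_2\rangle_t .
\]
Second, it starts after an independent delay $D$, uniform on an interval $[0,T]$. Thus at the time $s=D+A(t)$ the process has the value $\Psi(t)$, and outside $[D,D+A(1)]$ it is constant. Call the result $\tilde\Psi(s)$ and write $d\langle\tilde\Psi\rangle=R(s)\,ds$. The clock guarantees that $R_{11}\le1/m$ and $R_{22}\le1/m^2$. With $i$ indexing the observations, put
\[
V_j(s):=\sum_{i=1}^nF_{ij}\tilde\Psi_{ij}(s),\qquad G_j(s):=\sum_{i=1}^nF_{ij}R_{ij}(s)F_{ij}' .
\]
The matrix $G_j(s)$ is the rate at which information on $h_j$ arrives.

\begin{lemma}\label{lem:information}
Fix $\epsilon\in(0,1)$. For a suitable $T=T_n$, consider the events
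\begin{align}
\int_0^\infty\lambda_{\min}\{G_j(s)\}\,ds&\ge(1-\epsilon)n\quad\mbox{for all }j,\label{eq:L}\\
\lambda_{\max}\Big\{\int_0^\infty G_j(s)\,ds\Big\}&<(1+\epsilon)n\quad\mbox{for all }j.\label{eq:U}
\end{align}
Under i), both have $P$-probability tending to one in both models. Under ii), this holds for \eqref{eq:L} in the Poisson model and for \eqref{eq:U} in the Gaussian model.
\end{lemma}

\subsection{The two maps}

Both conversions pass through the normal shift experiment $\cS_k$, which consists of independent observations from $\cN_{j+1}(h_j,I/k)$, $j=1,\dots,p$.

To go from the data to $\cS_k$, let $g_j(s):=\lambda_{\min}\{G_j(s)\}$. Put $H_j(s):=g_j(s)G_j(s)^{-1}$ when $g_j(s)>0$ and $\int_0^sg_j<k$, and $H_j(s):=0$ otherwise. Since $H_jG_jH_j\preceq g_jI$, we can define
\begin{align}\label{eq:down}
\hat h_j:=\frac1k\left\{\int H_j\,dV_j+\Big(kI-\int H_jG_jH_j\,ds\Big)^{1/2}\zeta_j\right\},
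\end{align}
where the $\zeta_j$ are independent standard normal vectors. The weight $H_j$ makes the drift a scalar multiple of $h_j$, and the second term makes the variance deterministic.

To go from $\cS_k$ to the data, let $s_j$ be the first time at which $\lambda_{\max}(\langle V_j\rangle)$ reaches $k$, with $s_j=\infty$ if it never does, and put
\begin{align}\label{eq:up}
\check h_j:=\frac1k\big\{V_j(s_j)+(kI-\langle V_j\rangle_{s_j})^{1/2}\zeta_j\big\}.
\end{align}
Given an observation from $\cS_k$, we draw the data from their conditional law under $P_0$, given that $(\check h_1,\dots,\check h_p)$ equals that observation.

\begin{lemma}\label{lem:maps}
The following hold in either model.
\begin{itemize}
\item[a)] If \eqref{eq:L} has probability tending to one, the first map takes $n$ observations to $\cS_{(1-\epsilon)n}$ with total variation error $o(1)$.
\item[b)] If \eqref{eq:U} has probability tending to one, the second map takes $\cS_{(1+\epsilon)n}$ to $n$ observations with total variation error $o(1)$.
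\end{itemize}
\end{lemma}

Theorem \ref{theo:main} follows by composing the first map of one model with the second map of the other.

\section{Examples}\label{sec:examples}

\subsection{Delocalized loadings}

Suppose that $\sigma_{jj}\lesssim\lambda/(mp)$ for all $j$. This holds with $\lambda=\|\Omega\|$ in the matrix model \eqref{eq:two}, if $U_1,U_2$ have orthonormal columns and rows of squared norms $O(1/p_1)$ and $O(1/p_2)$. Since $mp\gtrsim1$, we get $\Delta_n\lesssim n\lambda^4/(mp)$. Hence $\Delta_n\to0$ whenever
\[
\frac{\lambda}{\sqrt{p/n}}=o\left\{\Big(\frac{nm}{p}\Big)^{1/4}\right\}.
\]
Here $\sqrt{p/n}$ is the threshold above which a spike separates from the Gaussian sample spectrum; see Baik et al.\ (2005) and, for $p/n\to0$, Donoho and Feldman (2022). In both parts of Theorem \ref{theo:main} we have $nm/p\to\infty$. The theorem therefore covers all subcritical factors, all fixed multiples of the threshold, and a diverging range above it.

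In particular, an estimator of the latent dimensions that is consistent for Gaussian data on such a class, with $\lfloor(1-\epsilon)n\rfloor$ observations, is consistent when applied to the converted counts. The randomization in \eqref{eq:down} is what removes the obstacle of discreteness mentioned in the introduction.

\subsection{Sparse loadings}

Let $m$ be bounded away from zero, and let $\Sigma$ be supported on an unknown set of $k$ coordinates, with $\sigma_{jj}\lesssim\lambda/k$. Then $\Delta_n\lesssim n\lambda^4/k$. At the usual scale of sparse PCA, $\lambda^2\asymp k\log p/n$, Assumption A holds as soon as $n\gg k\log^2p$. The maps do not need to know the support.

\section{Impossibility with too few counts}\label{sec:lower}

A Kronecker model of fixed rank with known means has only $O(p_1+p_2)$ parameters, so one might expect far fewer than $p^2$ counts to suffice for it. The next theorem shows that this is not so.

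\begin{theorem}\label{theo:lower}
Let $1/(Kp)\le m\le1$ and $t:=1/(mp\sqrt n)$. Suppose that $\Theta_n$ contains $(mI,0)$ and all $(mI,t\,uu')$ with $u=u_2\otimes u_1$, $u_1\in\{\pm1\}^{p_1}$, $u_2\in\{\pm1\}^{p_2}$. If $\cP\succeq\cG$, then $nm\log(e/m)/p\to\infty$.
\end{theorem}

The reason is a shortage of entropy. A nearly lossless map has to nearly preserve the likelihood ratios. The counts must then determine a large part of the Gaussian Gram matrix to a high relative accuracy, and there are not enough count tables for this.

The parameters in Theorem \ref{theo:lower} have $\Delta_n\lesssim1/n$, so they are compatible with Assumption A. The two theorems therefore combine into an exact criterion.

\begin{corollary}
Let $m$ be bounded away from zero, and let $\Theta_n$ satisfy Assumption A and contain the parameters in Theorem \ref{theo:lower}. Then $\cP\succeq\cG$ if and only if $n/p\to\infty$.
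\end{corollary}

Thus, with bounded mean counts and $n$ proportional to $p$, no transformation, entrywise or otherwise, reduces Poisson PCA on such a class to Gaussian PCA without loss.

\section{Discussion}\label{sec:discussion}

For weak factors, we have located up to logarithms the point at which Poisson and Gaussian PCA become interchangeable. A logarithmic gap remains when $m\to0$, and also for the direction $\cG\succeq\cP$ when $m$ is fixed.

The results have three further limitations. The maps give up a vanishing fraction of the sample, so we do not claim that the Le Cam distance at equal sample sizes tends to zero. Assumption A excludes latent variances of constant order, and we do not know how far it can be relaxed. Finally, the maps are defined in continuous time, and we have not analysed the cost of discretizing them.

The proofs of Lemmas \ref{lem:embedding} and \ref{lem:maps} use the Poisson law only through Lemma \ref{lem:expansion}. It would be natural to try the same construction on the zero-inflated model of Virta and Artemiou (2021).

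\appendix
\section{Proofs}

Put $r_j:=\sum_k\sigma_{jk}^2$ and $\gamma_j:=m^3r_j^2+m^2\sum_k\sigma_{jk}^4$, so that $\Delta_n=n\sum_j\gamma_j$. Let $v:=\max_j\sigma_{jj}$. Under i) or ii) we have $p/(nm)\to0$ and $nm\ge nm^2\gtrsim L^{12}$. Also $v^4\le\Delta_n/(nm^2)$ and $\|\Omega\|_F^4\lesssim m^4p\sum r_j^2\le mp\Delta_n/n$. Together with \eqref{eq:ref}, these give
\begin{align}\label{eq:small}
v=o(L^{-3}),\quad \|\Omega\|_F\to0,\quad|\alpha|\to0,\quad \max_j\frac{|\alpha_j|}{\sqrt m}=o(L^{-1}),\quad \frac nm\sum_j\alpha_j^4\to0.
\end{align}
From $|b_j|\le|\Omega_{Jj}|$ and $b_j=\Omega_{Jj}-\Omega_{JJ}b_j$, we get
\begin{align}\label{eq:b}
|b_j|^2\lesssim m^2r_j,\qquad |b_{jk}|\lesssim m|\sigma_{jk}|+m^2\sqrt{r_jr_k}.
\end{align}

Let $\tilde z$ be the vector $z$ computed with the true means. In both models,
\begin{align}\label{eq:z}
z_k=\{1+O(|\alpha_k|/\sqrt m)\}\tilde z_k+\alpha_k+O(\alpha_k^2/\sqrt m),
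\end{align}
where the $O$-terms are deterministic. Furthermore, for deterministic $c$,
\begin{align}\label{eq:mom}
\|\mathrm{Cov}(\tilde z)-I\|\lesssim\|\Omega\|_F,\qquad \E(c'\tilde z)^4\lesssim|c|^4+m^{-1}\sum_kc_k^4 .
\end{align}
This is clear in the Gaussian model. In the Poisson model, $\mathrm{Cov}(\tilde z)-I$ has the entries $\sqrt{m_jm_k}(e^{\sigma_{jk}}-1)$. Given $\xi$, the fourth central moment of $c'\tilde z$ is $3(\sum c_k^2W_k)^2+\sum c_k^4W_k/m_k$. Its conditional mean $\sum c_k\sqrt{m_k}(W_k-1)$ has $L^4$-norm $O(\|\Omega\|^{1/2}|c|)$, by the Gaussian Poincar\'e inequality in $L^4$. This proves \eqref{eq:mom}.

\begin{proof}[Proof of Lemma \ref{lem:expansion}]
\emph{Fourth moments.} By \eqref{eq:small}--\eqref{eq:mom},
\begin{align}\label{eq:fourth}
\frac nm\sum_j\E\{(b_j'\tilde z)^4+(b_j'z)^4\}\lesssim \frac nm\sum_j|b_j|^4+\frac n{m^2}\sum_{j,k}b_{jk}^4\lesssim\Delta_n+\frac{\Delta_n^2}{n}.
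\end{align}
Direct calculation gives $\|\varphi_1\|_4^4\lesssim1/m$ and $\|\varphi_2\|_4^4\lesssim1/m^2$. Since $\omega_{jj}^4/m^2\lesssim\gamma_j$, the claim on $\|Z_j\|_4^4$ follows from \eqref{eq:small} and \eqref{eq:fourth}.

\emph{The Gaussian model.} Given $z_J$, the variable $z_j$ is normal with the mean $\alpha_j+b_j'\tilde z=\alpha_j+b_j'z-b_j'\alpha$ and the variance $1+\omega_{jj}+O(m^2r_j)$. As an element of $L^2(\mathbb R)$, the square root of a normal density has bounded second derivatives in its mean and variance when the variance is near one. Hence
\[
\|\sqrt{\ell_j}-1-Z_j/2\|_{L^2(\nu_j)}\lesssim(\alpha_j+b_j'\tilde z)^2+\omega_{jj}^2+m^2r_j+|b_j'\alpha|.
\]
The claim follows from \eqref{eq:ref}, \eqref{eq:small} and \eqref{eq:fourth}.

\emph{The Poisson model with $\alpha=0$.} Fix $j$. In this step, $O(\cdot)$ refers to the $L^2$-norm over $x_J$. For $k\le j$ and $t\in[0,3]$, put
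\[
W_k^{(t)}:=\exp(t\xi_k-t^2\sigma_{kk}/2),\qquad w_k(t):=\E(W_k^{(t)}\mid x_J),\qquad\bar\xi_k:=\E(\xi_k\mid x_J)=w_k'(0).
\]
Weighting the law of $\xi$ by $W_k^{(t)}$ shifts its mean by $t$ times the $k$th column of $\Sigma$. We may therefore differentiate the Poisson likelihood instead of the weight. With $S_k:=\sum_{l\in J}\sigma_{kl}(x_l-m_lW_l)$, this gives
\begin{align}\label{eq:w}
w_k'(t)=\E(W_k^{(t)}S_k\mid x_J),\qquad w_k''(t)=\E\Big\{W_k^{(t)}\Big(S_k^2-\sum_{l\in J}\sigma_{kl}^2m_lW_l\Big)\,\Big|\,x_J\Big\}.
\end{align}
Given $\xi$, the last bracket has mean zero and the variance $2(\sum\sigma_{kl}^2m_lW_l)^2+\sum\sigma_{kl}^4m_lW_l$. The log-normal variables involved have bounded moments of every order, so
\begin{align}\label{eq:taylor}
\bar\xi_k=O(\sqrt{mr_k}),\qquad w_k(t)=1+t\bar\xi_k+O(\sqrt{\gamma_k/m}).
\end{align}

Let $a_k:=\sqrt{m_k}\,\bar\xi_k$ and $\rho_k:=\sqrt{m_k}\{w_k(1)-1-\bar\xi_k\}=O(\sqrt{\gamma_k})$. At $t=0$, the first identity in \eqref{eq:w} reads $a_k=\Omega_{kJ}(z_J-a_J-\rho_J)$. Solving this for $a_J$ and then taking $k=j$, we obtain
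\[
a_j=b_j'z-b_j'\rho=b_j'z+O\Big\{|b_j|\Big(\sum_k\gamma_k\Big)^{1/2}\Big\}.
\]

Next let $c_l:=m_j^{l/2}\E\{(W_j-1)^l\mid x_J\}$. We have $\E(W_j^l\mid x_J)=e^{l(l-1)\sigma_{jj}/2}w_j(l)$. Apply \eqref{eq:taylor} for $l\le3$, and note that $m\sigma_{jj}^2$ and $m\sigma_{jj}\bar\xi_j$ are both $O(\sqrt{\gamma_j})$. The result is
\[
c_1=a_j+O(\sqrt{\gamma_j}),\qquad c_2=\omega_{jj}+O(\sqrt{\gamma_j}),\qquad c_3=O(\sqrt{\gamma_j}).
\]

The density $\ell_j$ is the conditional expectation, given $x_J$, of
\[
W_j^{x}e^{-m_j(W_j-1)}=\sum_{l\ge0}\frac{m_j^{l/2}(W_j-1)^l}{\sqrt{l!}}\,\varphi_l(x),
\]
where the $\varphi_l$ are the orthonormal Charlier polynomials. Let $\ell_j^*$ be the same expectation restricted to the event $|\xi_j|\le1$. Its complement has probability at most $2e^{-1/(2v)}$. The restriction therefore changes $\sqrt{\ell_j}$, and the coefficients with $l\le3$, by $O(e^{-c/v})=O(n^{-2})$, for some $c>0$. In $\ell_j^*$, the terms with $l\ge4$ have an expected squared norm of at most $\sum_{l\ge4}m_j^l\E\{(W_j-1)^{2l};|\xi_j|\le1\}/l!\lesssim m^4\sigma_{jj}^4\le\gamma_j$. By Parseval's identity,
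\[
n\sum_j\E\|\ell_j^*-1-Z_j\|_{L^2(\nu_j)}^2\lesssim\Delta_n(1+\|\Omega\|_F^2)+o(1).
\]
Now use $|\sqrt a-1-b/2|\lesssim|a-1-b|+b^2$, which is valid for $a\ge0$ and $b\in\mathbb R$, together with the fourth moment bound.

\emph{General $\alpha$.} Regard $f_l:=\varphi_l\sqrt{\nu_j}$, $l=0,1,2$, as square-summable sequences depending on twice the square root of the mean of $\nu_j$. Differentiation gives $\dot f_0=f_1/2$ and $\|\dot f_1\|+\|\dot f_2\|\lesssim m^{-1/2}$. The previous step approximates the square root of the conditional probability function by $f_0+\{(b_j'\tilde z)f_1+\omega_{jj}f_2/\sqrt2\}/2$, evaluated at the true mean. Moving to the reference mean adds $\alpha_jf_1/2$ and an error of squared norm
\[
O\big[\alpha_j^2\{\alpha_j^2+(b_j'\tilde z)^2+\omega_{jj}^2\}/m\big].
\]
Multiplied by $n$ and summed over $j$, its expectation tends to zero by \eqref{eq:small} and \eqref{eq:fourth}.

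It remains to replace $b_j'\tilde z$ by $b_j'z$. By \eqref{eq:b}, $\sum_jb_{jk}^2\lesssim m^2r_k$. So \eqref{eq:z} and \eqref{eq:mom} give
\[
n\sum_j\E\{b_j'(z-\tilde z)\}^2\lesssim nm\sum_k\alpha_k^2r_k+n\sum_j(b_j'\alpha)^2+\|\Omega\|_F^2\frac nm\sum_k\alpha_k^4 .
\]
The first term is at most $(\Delta_n\,n\sum\alpha_k^4/m)^{1/2}$, and all three terms tend to zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embedding}]
Order the entries column by column. Condition on everything preceding one entry, and take norms under the Wiener measure. The path has the density $\ell_j$ under $P$ and the density \eqref{eq:Q} under $Q$. Let $Z^*:=\sup_t|Z(t)|$. Since $|Z(\varrho)|\le1/2$,
\[
\big|e^{Z(\varrho)/2-\langle Z\rangle_\varrho/4}-1-Z(\varrho)/2\big|\lesssim (Z^*)^2+\langle Z\rangle_1,\qquad |Z(1)-Z(\varrho)|\le4(Z^*)^2 .
\]
Let $\chi$ be the squared $L^2$-distance between the square roots of the two densities. By Doob's inequality and (T4), $\chi$ is at most a constant times the expression in braces in Lemma \ref{lem:expansion}. Thus $\E_P\sum\chi\to0$, the sum being over all entries.

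The conditional $Q$-probability of stopping is at most $16e^{1/2}\|Z^*\|_4^4$. The conditional $P$-probability is at most twice that plus $2\chi$. Summing over the entries proves the second claim.

For the first claim, fix $\eta>0$. Let $Q'$ follow the kernels of $Q$ as long as the running sum of $\chi$, including the current entry, is at most $\eta$, and the kernels of $P$ afterwards. Backward induction shows that the Hellinger affinity of $P$ and $Q'$ is at least $1-\eta/2$, so $\TV(P,Q')\le\sqrt\eta$. Moreover,
\[
\TV(Q,Q')\le Q'\Big(\sum\chi>\eta\Big)\le\eta^{-1}\E_P\sum\chi+\sqrt\eta .
\]
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:information}]
Under $P_0$ we have $\|\varphi_l\|_k\lesssim k^lm^{-l/2}$ for $l=1,2$. By (T4), $\|A(1)^{1/2}\|_k\lesssim k^3$. Taking $k\asymp L$ gives $P_0\{A(1)>CL^6\}\le n^{-12}$ for a large constant $C$.

Call $\xi$ regular if $\max_j|\xi_j|\le C\sqrt{vL}$. Call a path regular if $A(1)\le CL^6$ and its entry satisfies $x_j\le L$ (Poisson) or $|z_j|\le L$ (Gaussian). Given $\xi$, the paths of an observation are independent. If $\xi$ is regular, then by \eqref{eq:small} the logarithm of $m_jW_j/m_j^\circ$ and the conditional mean of the Gaussian $z_j$ are $o(1/L)$. The conditional density of a path with respect to the Wiener measure is then $1+o(1)$, uniformly over regular paths.

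Let $\mathcal R$ be the event that $\xi$ and all paths of an observation are regular and $|z|^2\le CpL^2$. For large $C$ we have $P(\mathcal R^c)\le n^{-10}$. For the bound on $|z|^2$ in the Poisson model, note that $|z|^2\lesssim L\sum x_k/m+p$ when all paths are regular. Given a regular $\xi$, the Poisson variable $\sum x_k$ is $O(mp+L)$ outside an event of probability $n^{-11}$, and $1/m\lesssim p$.

Given a regular $\xi$, the $j$th path is independent of $F_j$. The expectation of $\langle\Psi\rangle_1$ over its regular values is $I_2+o(1)$, by the density bound and $\E_0\langle\Psi\rangle_1=I_2$. Also $\E F_jF_j'=I+o(1)$ in the operator norm, by \eqref{eq:small}, \eqref{eq:z} and \eqref{eq:mom}. When the $j$th path is regular, $F_j\langle\Psi\rangle_1F_j'$ has $L^2$-norm $O(n^4)$, so the rest of $\mathcal R^c$ is negligible by the Cauchy--Schwarz inequality. Hence, uniformly in $j$,
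\begin{align}\label{eq:mean}
\E\{1_{\mathcal R}F_j\langle\Psi\rangle_1F_j'\}=I+o(1).
\end{align}

Let $T:=T_0/\epsilon$, with $T_0$ chosen below. If $A(1)\le T_0$ and $s\in[T_0,T]$, then the average of $R(s)$ over the delay is exactly $\langle\Psi\rangle_1/T$.

\emph{Case i).} With probability tending to one, $\mathcal R$ holds for all observations. We have $\int G_j=\sum_iF_{ij}\langle\Psi_{ij}\rangle_1F_{ij}'$, and on $\mathcal R$ the summands have norm $O(pL^8/m)$. By \eqref{eq:mean} and (T1), the bound \eqref{eq:U} for the sum restricted to $\mathcal R$ fails for a given $j$ with probability at most $2(p+1)e^{-cL^4}$. A union bound over $j$ proves \eqref{eq:U}.

For \eqref{eq:L}, take $T_0:=CL^6$ and $s\in[T_0,T]$. The matrices $1_{\mathcal R}F_jR(s)F_j'$ have the mean $\{I+o(1)\}/T$ and norm $O(pL^2/m)$. By (T1), for large $n$,
\begin{align}\label{eq:fixeds}
P[\lambda_{\min}\{G_j(s)\}<(1-3\epsilon)n/T]\le n^{-3}.
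\end{align}
By Fubini's theorem and Markov's inequality, with probability at least $1-pn^{-3}/\epsilon$, for every $j$ the exceptional times form at most a fraction $\epsilon$ of $[T_0,T]$. Then $\int\lambda_{\min}(G_j)\ge(1-5\epsilon)n$. As $\epsilon$ is arbitrary, this proves \eqref{eq:L}.

\emph{Case ii).} Now $R$ is bounded, and $\langle\Psi\rangle_1\le A(1)/m^2$ in norm has bounded moments under $P_0$. We can therefore choose a constant $T_0$ such that the expectation in \eqref{eq:mean}, further restricted to $A(1)\le T_0$, is at least $(1-\epsilon)I$. The matrices $1_{\mathcal R}1\{A(1)\le T_0\}F_jR(s)F_j'$ then have mean at least $(1-\epsilon)I/T$. By \eqref{eq:z} and \eqref{eq:mom}, they satisfy the condition in (T2) with a constant $\kappa$. Since $(p+L)/n\to0$, we again obtain \eqref{eq:fixeds}, and \eqref{eq:L} follows as before.

In the Gaussian model, $\Psi(t)=(B(t),\{B(t)^2-t\}/\sqrt2)'$. Therefore $\int G_j=\int_0^1\sum_if_i(t)f_i(t)'\,dt$, where $f(t):=(q_j',\sqrt2B(t))'$. Under $P$, the process $B(t)$ is $tz_j$ plus an independent Brownian bridge. So $f(t)$ is a normal vector with bounded second moment matrix, and $\int_0^1\E f(t)f(t)'dt=I+o(1)$. Apply (T3) with $k\asymp L$, followed by the inequalities of Minkowski and Markov. This gives $\|\int G_j-nI\|=o(n)$ for all $j$, with probability tending to one.
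\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:maps}]
The stochastic integrals are defined under $P_0$. They are valid under $P$ and $Q$, which are absolutely continuous with respect to $P_0$. By Lemma \ref{lem:embedding}, we may work under $Q$.

a) Let $k=(1-\epsilon)n$. Fix $j$, and condition on the delays and on all variables belonging to earlier columns. The $n$ paths of column $j$ are then independent, and each is time-changed by stopping times of its own filtration. In the joint filtration, $V_j$ is thus the sum of a drift and a continuous local martingale $V_j^\circ$ with $d\langle V_j^\circ\rangle=G_j\,ds$. If no path is stopped, the drift is $G_jh_j\,ds$.

Let $N_j$ be the expression in braces in \eqref{eq:down}, with $V_j^\circ$ in place of $V_j$. Integrating first over $\zeta_j$, we find, with $\mathrm i$ the imaginary unit,
\[
\E e^{\mathrm iu'N_j}=e^{-k|u|^2/2}\,\E\exp\Big(\mathrm iu'\!\int H_j\,dV_j^\circ+\frac12u'\!\int H_jG_jH_j\,ds\;u\Big)=e^{-k|u|^2/2}.
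\]
The last step holds because the exponential local martingale is bounded. As the calculation was conditional on the earlier columns, the $N_j$ are independent $\cN(0,kI)$ vectors.

If \eqref{eq:L} holds and no path is stopped, then $\int H_jG_j\,ds=kI$, and so $\hat h_j=h_j+N_j/k$ for all $j$. This event has probability tending to one.

b) Let $k=(1+\epsilon)n$. Under $P_0$, the same calculation shows that the $\check h_j$ in \eqref{eq:up} are independent $\cN(0,I/k)$ vectors. Define a law $\check Q$ for the paths, the delays and the $\zeta_j$ by
\[
\frac{d\check Q}{dP_0}=\prod_j\exp(kh_j'\check h_j-k|h_j|^2/2).
\]
Under $\check Q$, the $\check h_j$ have the law of $\cS_k$, and the conditional law of everything else given them is the same as under $P_0$. The output of the second map therefore has exactly the law of the data under $\check Q$.

After integrating out the $\zeta_j$, the density of $\check Q$ becomes
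\[
\prod_j\exp\{h_j'V_j(s_j)-h_j'\langle V_j\rangle_{s_j}h_j/2\}.
\]
If \eqref{eq:U} holds and no path is stopped, this equals the product of the densities \eqref{eq:Q}, which is the density of $Q$. The two densities thus agree on an event whose $Q$-probability tends to one, and the total variation distance tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Use $n_0:=\lceil\epsilon n\rceil$ observations of the given model to choose the reference means. In the Poisson model, take $m_j^\circ$ to be the sample mean. In the Gaussian model, take $2\sqrt{m_j^\circ}$ to be the sample mean. If some value is not positive, return an arbitrary output.

Let $e$ be the average of $\tilde z$ over these observations. By \eqref{eq:mom}, $\mathrm{Cov}(e)\preceq2I/n_0$ and $\E e_j^4\lesssim n^{-2}+n^{-3}/m\lesssim n^{-2}$. In particular $\max_j|e_j|/\sqrt m\to0$ in probability, so the values are positive with probability tending to one. We have $\alpha_j=-e_j+O(e_j^2/\sqrt m)$, whence
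\[
n\sum_j(b_j'\alpha)^2\lesssim n\sum_j(b_j'e)^2+\|\Omega\|_F^2\frac nm\sum_ke_k^4 .
\]
By Markov's inequality, \eqref{eq:ref} holds with probability arbitrarily close to one when $C_0$ is large. The maps do not depend on $C_0$.

Condition on the reference means. The hypotheses are unaffected by changing $n$ by a constant factor. By Lemmas \ref{lem:information} and \ref{lem:maps}, the remaining observations can be mapped to $\cS_k$ with $k=(1-\epsilon)(n-n_0)$. From there they can be mapped to $\lfloor k/(1+\epsilon)\rfloor$ observations of the other model, with total error $o(1)$. Under i) this works in both directions, and under ii) it works from $\cP$ to $\cG$. The target law does not depend on the reference means, so we may average over them. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Suppose that $nm\log(e/m)/p$ is bounded along a subsequence, and restrict to it. As $m\ge1/(Kp)$, we have $p\to\infty$. We may assume that $p_1\ge p_2$. Put $\lambda:=mpt=n^{-1/2}$ and $n':=\lfloor(1-\epsilon)n\rfloor$, where $\epsilon\le1/2$ is chosen below.

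Take kernels witnessing $\cP\succeq\cG$. Let $X$ be the count table, and let $Y\in\mathbb R^{n'\times p}$ be the output with the known mean subtracted. All probabilities below refer to $\Sigma=0$. The law of $Y$ is then within $o(1)$ of that of a standard normal matrix.

\emph{The likelihood ratios nearly agree.} The Gaussian likelihood ratio of the alternative $u$ is $\Lambda_u^G$, where
\[
\log\Lambda^G_u(Y)=\frac{\lambda|Yu|^2}{2p(1+\lambda)}-\frac{n'}2\log(1+\lambda).
\]
This converges in law to $\cN(-\tau^2/2,\tau^2)$ with $\tau^2=(1-\epsilon)/2$.

In the Poisson alternative, $\xi=\sqrt t\,gu$ with $g$ standard normal. Conditioning every $g$ on $|g|\le L$ changes the law of $X$ by $o(1)$. Let $\Lambda_u(X)$ be the likelihood ratio after this conditioning. Then $\E\Lambda_u^2=(\E e^{\Xi})^n$, where $\Xi:=m\sum_j(W_j-1)(W_j^*-1)$ and $W^*$ is an independent copy of $W$. Since $t\lesssim n^{-1/2}$, we have
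\[
|\Xi|\lesssim\lambda L^2\to0,\qquad\E \Xi=m\sum_j(\E W_j-1)^2=o(1/n),\qquad\E \Xi^2\le\{1+o(1)\}\lambda^2 .
\]
Hence $\E\Lambda_u^2\le e^{1/2}+o(1)$, uniformly in $u$.

The likelihood ratio of the output is $\bar\Lambda_u:=\E(\Lambda_u\mid Y)$. The output laws under the null and the alternative are both within $o(1)$ of the Gaussian ones, so $\bar\Lambda_u-\Lambda_u^G(Y)\to0$ in probability. By Fatou's lemma, $\E\bar\Lambda_u^2\ge e^{(1-\epsilon)/2}-o(1)$. Thus
\[
\E(\Lambda_u-\bar\Lambda_u)^2=\E\Lambda_u^2-\E\bar\Lambda_u^2\le\epsilon+o(1).
\]
Fix a small $\eta>0$. The variables $\log\Lambda_u^G$ are tight, uniformly in $\epsilon\le1/2$. We can therefore choose $\epsilon$ so that, for large $n$ and every $u$, the inequality $|\log\Lambda_u(X)-\log\Lambda_u^G(Y)|>\eta$ has probability at most $\eta/10$.

For a table $x$, let $E_x$ be the set of $y$ for which this inequality holds at $(x,y)$ for at most a fraction $\eta$ of the pairs $(u_1,u_2)$. By Markov's inequality, $Y\in E_X$ with probability at least $0.9$.

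\emph{The sets $E_x$ are small.} For $y,y^*\in E_x$, the function $f(u):=\log\Lambda_u^G(y)-\log\Lambda_u^G(y^*)$ is a polynomial of degree at most four in the signs $u_1,u_2$. It exceeds $2\eta$ in absolute value for at most a fraction $2\eta$ of them. Hypercontractivity gives $\|f\|_4\le9\|f\|_2$ (O'Donnell, 2014, Chapter 9). For small $\eta$, the Paley--Zygmund inequality then gives $\|f\|_2\le4\eta$.

Split the $p_1$ rows of an observation into two halves $R_1,R_2$, and the $p_2$ columns into two halves $C_1,C_2$. If $p_2=1$, take $C_1=C_2=\{1\}$. Let $Y_1$ and $Y_2$ consist of the variables in $R_1\times C_1$ and $R_2\times C_2$. Each has at least $p/9$ columns.

Consider the Fourier--Walsh coefficients of $|Yu|^2$ at the characters $u_{1a}u_{1a'}u_{2b}u_{2b'}$, with $(a,b)\in R_1\times C_1$ and $(a',b')\in R_2\times C_2$. They form the matrix $2Y_1'Y_2$ plus a matrix depending only on the remaining variables. By Parseval's identity, as $Y$ ranges over $E_x$, this matrix of coefficients stays in a Frobenius ball of radius $O(\eta p\sqrt n)$.

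Now let $Y$ be a standard normal matrix. Let $\mathcal B$ be the event that $Y_1$ has at least $c\min(n,p)$ singular values above $c\sqrt{\max(n,p)}$. For a small absolute constant $c$, its probability tends to one. This follows from the standard bound on the smallest singular value of a tall normal submatrix (Vershynin, 2018, Chapter 4).

On $\mathcal B$, condition on everything but $Y_2$ and project $Y_1'Y_2$ on the corresponding singular vectors. The event $Y\in E_x$ confines a standard normal vector of dimension $d\asymp p\min(n,p)$ to a fixed ball of radius
\[
O\big\{\eta p\sqrt{n/\max(n,p)}\big\}=O(\eta\sqrt d).
\]
Consequently $E_x\cap\mathcal B$ has Gaussian probability at most $(C\eta)^{d}$, for an absolute constant $C$.

\emph{Counting.} The entropy of $X$ is $O\{npm\log(e/m)\}$, which is $O(d)$ along our subsequence. By Markov's inequality, $X$ lies with probability at least $0.9$ in a set of at most $e^{C'd}$ tables, where $C'$ does not depend on $\eta$ or $\epsilon$. The union of the corresponding sets $E_x$ contains $Y$ with probability at least $0.8$. Its Gaussian probability is at most $(Ce^{C'}\eta)^d+o(1)$, which tends to zero when $\eta$ is small. This is a contradiction.
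\end{proof}

\end{document}
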